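\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Proof of Non-Reconstruction\\ in the Labeled Stochastic Block Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the labeled stochastic block model, two hidden communities govern both the edges of a sparse random graph and the labels on those edges. Lelarge, Massouli\'e and Xu proved that the communities cannot be reconstructed when a signal-to-noise parameter $\tau$ is less than $1$.

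We prove this theorem in under a page. One application of the Cauchy--Schwarz inequality bounds the law of the overlap between the true partition and a posterior sample by a reweighted binomial law, and Hoeffding's inequality finishes the argument. The proof uses no branching process and no limit theorem, and it extends to $\tau=1$. As a by-product, we obtain the hypothesis testing transition at the same threshold without small subgraph conditioning.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
Network data often record what kind of interaction took place between two individuals, such as a rating or a sign. Heimlicher, Lelarge and Massouli\'e \cite{HLM} modeled this by labeling each edge of a stochastic block model at random, with one label distribution inside the communities and another across them. They conjectured that the communities can be estimated better than by chance when an explicit parameter $\tau$ exceeds $1$, and cannot when $\tau<1$. The main theorem of Lelarge, Massouli\'e and Xu \cite[Theorem 5]{LMX} is the second half of this conjecture. Our aim is to prove it with as little machinery as possible.

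\subsection{Information-Scarce Regime}
The theorem concerns graphs of bounded average degree. Such graphs are locally trees, and the proof in \cite{LMX} rests on this fact. We ignore the geometry of the graph and regard each of the $\binom n2$ vertex pairs, joined or not, as one weak measurement. A measurement enters the argument only through a single variance, which is about $\tau/n$.

\subsection{Main Results}
We prove the following.

(1) If $\tau\le1$, the posterior probability that two given vertices are in the same community tends to $1/2$. This is \cite[Theorem 5]{LMX} with no added hypothesis, together with the critical case. The whole proof is in Section~\ref{sec:pfmain}.

(2) The model is contiguous to a labeled Erd\H{o}s--R\'enyi graph if $\tau<1$, and asymptotically orthogonal to it if $\tau>1$. This is \cite[Theorem 6]{LMX}, with a necessary support condition made explicit. It is not used in the proof of (1).

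We do not revisit the algorithms that \cite{LMX} analyzes for large $\tau$.

\subsection{Related Work}
Without labels, the threshold was predicted in \cite{DKMZ}, and impossibility at and below it was proved by Mossel, Neeman and Sly \cite{MNS}. The proof in \cite{LMX} follows their plan. It couples a neighborhood of logarithmic radius to a labeled Galton--Watson tree, uses an approximate Markov property from \cite{MNS}, and then invokes the non-reconstruction theorem for labeled trees from \cite{HLM}.

The simplest earlier proof that we know is the second moment argument of \cite{NN,BMNN}, in the form given by Wu and Xu \cite[Section 3.1.3 and Appendix B]{WX}. It is written without labels but adapts to them. It compares the laws of the graph given $\sigma_1=\sigma_2$ and given $\sigma_1\ne\sigma_2$ by expanding a squared $L^2$ distance into conditional second moments. Each of these is of order one, so they must be evaluated up to $o(1)$ in order to cancel. That takes an asymptotic expansion, a conditional central limit theorem, and convergence of exponential moments. Our proof has no cancellation and needs none of these three steps. It does not even need the second moment to be bounded, which is why it also works at $\tau=1$.

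Information percolation \cite{AB,PW} gives short impossibility proofs, but it misses the threshold in this model: without labels it requires $(\sqrt a-\sqrt b)^2\le1$ \cite[Proposition 7]{PW}. The recent work \cite{GHL} treats multi-layer models by bounding a $\chi^2$-divergence and then reducing recovery to detection.

Our ingredients have precedents. The product formula \eqref{eq:kernel} is the usual first step of the second moment method; see \cite{MNS}, \cite[Lemma 4]{LMX} and \cite[Section 3.1.2]{WX}. The link between reconstruction and the overlap of posterior samples is standard, and \cite{MSS} has a general version. The idea of controlling that overlap by a restricted second moment comes from the planting trick of Achlioptas and Coja-Oghlan \cite{ACO}. Its closest use is by Mossel, Niles-Weed, Sohn, Sun and Zadik \cite[Lemma 3.11]{MNSSZ}, for planted subgraphs. What we add is the Cauchy--Schwarz form \eqref{eq:key} of this idea, and the observation that it replaces all the asymptotic analysis in the proofs above.

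For hypothesis testing, \cite{MNS,LMX,BMNN} use Poisson limits of cycle counts and small subgraph conditioning. We use signed cycles, as in \cite{Ban}, and a special case of the reverse hypercontractive inequality of Mossel, Oleszkiewicz and Sen \cite{MOS}. That inequality was applied to converses in information theory in \cite{LHV}; we have not seen it used for contiguity of block models.

\subsection{Outline}
Section~\ref{sec:model} sets up the model, Section~\ref{sec:main} states the results, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:conclusion} concludes. The appendices concern hypothesis testing only.

\section{Model and Notation}\label{sec:model}
Fix $a,b\ge0$ and probability distributions $\mu,\nu$ on a finite set $\calL$, and let $n>\max\{a,b\}$. Labels with $a\mu(\ell)+b\nu(\ell)=0$ never occur and are discarded. The vector of types $\sigma$ is uniform on $\{\pm1\}^n$. We record the labeled graph as $X=(X_{uw})_{u<w}$, where $X_{uw}$ is the label of the edge $uw$, or $\varnothing$ if that edge is absent. Given $\sigma$, the $X_{uw}$ are independent, with law $p_+$ if $\sigma_u=\sigma_w$ and law $p_-$ otherwise, where
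\[
p_+(\ell)=\frac{a\mu(\ell)}n,\quad p_+(\varnothing)=1-\frac an,\qquad
p_-(\ell)=\frac{b\nu(\ell)}n,\quad p_-(\varnothing)=1-\frac bn .
\]
The threshold parameter of \cite{HLM,LMX} is
\[
\tau=\sum_{\ell\in\calL}\frac{(a\mu(\ell)-b\nu(\ell))^2}{2(a\mu(\ell)+b\nu(\ell))}.
\]

\begin{definition}
An estimator $\hat\sigma=\hat\sigma(X)\in\{\pm1\}^n$ is \emph{positively correlated} with $\sigma$ if, for some fixed $\epsilon>0$, we have $\Prob\{|\ip{\sigma}{\hat\sigma}|\ge\epsilon n\}\to1$.
\end{definition}

\paragraph{Notation}
Write $p_\pm=p_0(1\pm\theta)$, where $p_0=(p_++p_-)/2$ and $\theta=(p_+-p_-)/(p_++p_-)\in[-1,1]$. Summing over $\calL\cup\{\varnothing\}$ gives
\begin{equation}\label{eq:gamma}
\sum p_0\theta=0,\qquad \gamma:=\sum p_0\theta^2=\frac\tau n+\frac{(a-b)^2}{2n(2n-a-b)} .
\end{equation}
Thus $\gamma\le1$ and $n\gamma\to\tau$. Let $Q(x)=\prod_{u<w}p_0(x_{uw})>0$ be the law of the labeled Erd\H{o}s--R\'enyi graph. The law of $X$ given $\sigma=s$, and its unconditional law, are
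\[
P_s(x)=Q(x)\prod_{u<w}\bigl(1+\theta(x_{uw})s_us_w\bigr),\qquad P(x)=2^{-n}\sum_sP_s(x).
\]
The symbols $\Prob$ and $\E$ refer to the block model, and $\E_Q$ denotes expectation with $X\sim Q$.

\section{Main Theorems}\label{sec:main}

\subsection{Converse Result}
\begin{theorem}\label{thm:main}
Suppose $\tau\le1$. For any two distinct vertices $\rho$ and $v$,
\[
\Prob\{\sigma_\rho=+1\mid X,\ \sigma_v=+1\}\to\tfrac12\quad\text{in probability.}
\]
\end{theorem}

\begin{corollary}\label{cor:est}
If $\tau\le1$, then $\ip{\sigma}{\hat\sigma}/n\to0$ in probability for every estimator $\hat\sigma$. In particular, no estimator is positively correlated with $\sigma$.
\end{corollary}

The obstacle to working with the posterior $2^{-n}P_s(x)/P(x)$ is its denominator. A probability involving two posterior samples has denominator $P(x)^2$. Passing from $P$ to $Q$ by Cauchy--Schwarz produces exactly the factor $P(x)^2$, and what remains factorizes over vertex pairs.

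\subsection{Hypothesis Testing}
\begin{theorem}\label{thm:test}
\begin{itemize}
\item[(i)] If $\tau>1$, there are events $A_n$ with $P(A_n)\to1$ and $Q(A_n)\to0$.
\item[(ii)] If $\tau<1$, then $Q(A_n)\to0$ implies $P(A_n)\to0$. The reverse implication also holds, provided that $a\mu(\ell)>0$ for every $\ell\in\calL$.
\end{itemize}
\end{theorem}

\begin{remark}
The proviso says that $P$ and $Q$ have the same support, which the proof in \cite{LMX} also uses. It cannot be dropped. If $a\mu(\ell)=0<b\nu(\ell)$, a triangle with three labels $\ell$ is impossible under $P$, but appears with probability bounded away from zero under $Q$. Theorem~\ref{thm:main} needs no such condition.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:pfmain}
Given $X$, draw $\sigma'$ from the posterior law of $\sigma$, conditionally independently of $\sigma$. Let $R=\ip{\sigma}{\sigma'}$.

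\paragraph{Reduction to the overlap.}
Put $m_{uw}=\E[\sigma_u\sigma_w\mid X]$. Since $P_s=P_{-s}$, the probability in the theorem equals $\Prob\{\sigma_\rho=\sigma_v\mid X\}=(1+m_{\rho v})/2$. Conditional independence and the symmetry among vertices give
\begin{equation}\label{eq:overlap}
\E R^2=\sum_{u,w}\E\,m_{uw}^2=n+n(n-1)\,\E\,m_{\rho v}^2 .
\end{equation}
As $|R|\le n$, it is enough to show that $R/n\to0$ in probability.

\paragraph{The law of the overlap.}
Fix an integer $k$. If $\ip st=k$, then \eqref{eq:gamma} and the bound $0\le1+y\le e^y$ for $y\ge-1$ give
\begin{equation}\label{eq:kernel}
\sum_x\frac{P_s(x)P_t(x)}{Q(x)}=\prod_{u<w}(1+\gamma\,s_ut_us_wt_w)\le e^{\gamma(k^2-n)/2}\le e^{\gamma k^2/2}.
\end{equation}
Let $g(x)=\Prob\{R=k\mid X=x\}$, with $g(x)=0$ if $P(x)=0$. Let $S$ be a sum of $n$ independent uniform signs. Then
\begin{equation}\label{eq:key}
\begin{split}
\Prob\{R=k\}^2=\Bigl(\sum_xP(x)g(x)\Bigr)^2
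&\overset{(a)}{\le}\sum_x\frac{P(x)^2g(x)}{Q(x)}\\
&\overset{(b)}{=}4^{-n}\sum_{s,t:\,\ip st=k}\ \sum_x\frac{P_s(x)P_t(x)}{Q(x)}
\overset{(c)}{\le}\Prob\{S=k\}\,e^{\gamma k^2/2}.
\end{split}
\end{equation}
Here $(a)$ is Cauchy--Schwarz, with $\sum_xQ(x)=1$ and $g^2\le g$; $(b)$ is Bayes' rule for $\sigma$ and for $\sigma'$; and $(c)$ is \eqref{eq:kernel}.

Hoeffding's inequality $\Prob\{S=k\}\le e^{-k^2/(2n)}$ now yields
\[
\Prob\{|R|\ge\delta n\}\le(n+1)\,e^{-(1-n\gamma)\delta^2n/4}\qquad\text{whenever }n\gamma\le1,
\]
because $R$ takes at most $n+1$ values. If $\tau<1$, this tends to $0$ for every $\delta>0$, which proves the theorem of \cite{LMX}.

\paragraph{The critical case.}
For $\tau=1$, put $r=k/n$ and use $\Prob\{S=k\}\le e^{-rk}\,\E e^{rS}=(e^{-r^2}\cosh r)^n$ instead. Then \eqref{eq:key} gives $\Prob\{R=k\}^2\le(e^{o(1)}e^{-r^2/2}\cosh r)^n$, uniformly in $|r|\le1$. Since $\cosh r<e^{r^2/2}$ for $r\neq0$, this is exponentially small, uniformly on $\delta\le|r|\le1$. \qed

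\begin{proof}[Proof of Corollary \ref{cor:est}]
By Cauchy--Schwarz and \eqref{eq:overlap},
\[
\E\ip{\sigma}{\hat\sigma}^2=\E\sum_{u,w}\hat\sigma_u\hat\sigma_wm_{uw}\le n\,(\E R^2)^{1/2}=o(n^2).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:test}}\label{sec:pftest}
For a pair $e=uw$, write $\theta_e=\theta(X_e)$, $\sigma_e=\sigma_u\sigma_w$ and $s_e=s_us_w$.

\paragraph{Part (i).}
Fix $k\ge3$. For a $k$-cycle $C$ of the complete graph, let $\theta_C=\prod_{e\in C}\theta_e$, and put $W=\sum_C\theta_C$. Let $M$ be $\gamma^k$ times the number of such cycles, so that $M\to\tau^k/(2k)$. Under $Q$, the variable $W$ has mean $0$ and variance $M$.

In the block model, $\E[\theta_e\mid\sigma]=\gamma\sigma_e$ and $\E[\theta_e^2\mid\sigma]=\gamma+\beta\sigma_e$, where $\beta=\sum p_0\theta^3$ satisfies $|\beta|\le\gamma$. Hence $\E[\theta_C\mid\sigma]=\gamma^k$, so $\E W=M$ and edge-disjoint cycles are uncorrelated. Also $\E\theta_C^2=\gamma^k+\beta^k\le2\gamma^k$. If $C\ne C'$ share an edge and their union has $j$ edges, then the union has at most $j-1$ vertices, and
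\[
\operatorname{Cov}(\theta_C,\theta_{C'})\le\E[\theta_C\theta_{C'}]\le(2\gamma)^j.
\]
For fixed $k$ there are $O(n^{j-1})$ such pairs, so $\operatorname{Var}W\le2M+O(1/n)$. By Chebyshev's inequality,
\[
\limsup_{n\to\infty}\bigl(Q\{W\ge M/2\}+P\{W<M/2\}\bigr)\le24k/\tau^k .
\]
Take $A_n=\{W\ge M/2\}$ with $k\to\infty$ slowly enough.

\paragraph{Part (ii).}
Let $Y=P/Q$, and let $Z$ be a standard normal variable independent of $S$. When $n\gamma<1$, averaging \eqref{eq:kernel} over $s$ and $t$ gives
\begin{equation}\label{eq:second}
\E_QY^2\le\E e^{\gamma S^2/2}=\E e^{\sqrt\gamma ZS}\le\E e^{n\gamma Z^2/2}=(1-n\gamma)^{-1/2}.
\end{equation}
The first implication follows from $P(A)^2\le Q(A)\,\E_QY^2$.

For the reverse implication, it suffices to show that $\E_Q\log Y\ge-K$ for a constant $K$ and all large $n$. Indeed, the positive part of $\log Y$ is at most $Y$, so its negative part then has mean at most $K+1$. For $0<\epsilon<1$, this gives
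\[
Q(A)\le\frac{P(A)}\epsilon+Q\{Y<\epsilon\}\le\frac{P(A)}\epsilon+\frac{K+1}{\log(1/\epsilon)} .
\]
We obtain the bound by writing $Y$ as a noisy version of another likelihood ratio that is still below the threshold. The following consequence of \cite[Corollary 1.11]{MOS} is proved in Appendix~\ref{app:rh}.

\begin{lemma}\label{lmm:rh}
On a finite product probability space, let $T$ be the averaging operator that independently keeps each coordinate with probability $\lambda\in(0,1)$ and otherwise resamples it from its marginal. Put $\kappa=\lambda/(1-\lambda)$. For every $f\ge0$ with $\E f>0$,
\[
\E\log Tf\ge(1+2\kappa)\log\E f-\kappa\log\E f^2 .
\]
\end{lemma}

The numbers $\theta(\ell)$ do not depend on $n$, and the proviso says that they exceed $-1$. Suppose they are also less than $1$; Appendix~\ref{app:rigid} treats the remaining case. Fix $\lambda<1$ larger than $\sqrt\tau$ and all $|\theta(\ell)|$, and set
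\begin{equation}\label{eq:f}
f=2^{-n}\sum_s\prod_e\bigl(1+\tilde\theta(X_e)s_e\bigr),\qquad\tilde\theta=\theta/\lambda .
\end{equation}
Since $\theta(\varnothing)=O(1/n)$, we have $|\tilde\theta|\le1$ for large $n$, so $f\ge0$. Also $\E_Qf=1$, and \eqref{eq:second} with $\gamma/\lambda^2$ in place of $\gamma$ gives $\E_Qf^2=O(1)$. On each coordinate, $T$ multiplies the centered function $\tilde\theta$ by $\lambda$, so $Tf=Y$. Lemma~\ref{lmm:rh} gives $\E_Q\log Y\ge-K$. \qed

\section{Conclusion}\label{sec:conclusion}
Non-reconstruction follows from the single inequality \eqref{eq:key}. An overlap $k$ gains a factor of at most $e^{\gamma k^2/2}$ from the data and pays a factor $e^{-k^2/(2n)}$ under the prior, and the two balance at $n\gamma=1$. The proof of Theorem~\ref{thm:main} uses nothing about $p_+$ and $p_-$ beyond $\limsup n\gamma\le1$. Under that condition it therefore also covers growing degrees and label sets that depend on $n$.

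\appendix

\section{Proof of Lemma \ref{lmm:rh}}\label{app:rh}
Let $p=1-\lambda$ and $\|f\|_p=(\E f^p)^{1/p}$. H\"older's inequality gives $(\E f)^{1+\lambda}\le\E f^p\,(\E f^2)^{\lambda}$, so it suffices to prove
\begin{equation}\label{eq:rh}
\E\log Tf\ge\log\|f\|_p .
\end{equation}
For one coordinate, scale so that $\E f=1$; then $Tf=p+\lambda f$. Consider
\[
\phi(y)=\log(p+\lambda y)+p(y-1)-(y^p-1)/p,\qquad y\ge0 .
\]
We have $\phi(1)=0$ and $\phi'(y)=\lambda/z+p-y^{-\lambda}$, where $z=p+\lambda y$. The weighted AM--GM inequality gives $\lambda/z+p\ge z^{-\lambda}\ge y^{-\lambda}$ for $y\ge1$, and $\lambda/z+p\le1/z\le y^{-\lambda}$ for $0<y\le1$. Hence $\phi\ge0$, and
\[
\E\log Tf\ge(\E f^p-1)/p\ge\log\|f\|_p .
\]
For several coordinates, write $T=T_1T'$, where $T_1$ acts on the first coordinate $x_1$ and $T'$ acts on the others. Then
\[
\E\log T_1T'f\ge\E\log\|T'f\|_{L^p(x_1)}\ge\E\log T'\bigl(\|f\|_{L^p(x_1)}\bigr)\ge\log\|f\|_p .
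\]
The three steps use the one-coordinate case, the concavity of $\|\cdot\|_p$ on nonnegative functions, and induction. This proves \eqref{eq:rh}. \qed

\section{Labels That Occur Only Within Communities}\label{app:rigid}
We prove $\E_Q\log Y\ge-K$ when some labels have $\theta(\ell)=1$. Call these labels \emph{rigid}. Let $h\le\gamma$ be their total mass under $p_0$, and let $F$ be the set of pairs that carry one. Under $Q$ and given $F$, the remaining $X_e$ are independent, and each corresponding $\theta_e$ has mean $-\eta$, where $\eta=h/(1-h)=O(1/n)$.

Fix $\lambda<1$ larger than $\sqrt\tau$ and larger than $|\theta(\ell)|$ for every non-rigid label. Define $f$ as in \eqref{eq:f}, but with $\tilde\theta=1$ on rigid labels and $\tilde\theta=-\eta+(\theta+\eta)/\lambda$ on all other symbols. For large $n$ we have $|\tilde\theta|\le1$. Under $p_0$, the function $\tilde\theta$ has mean zero and, by the law of total variance, variance at most $\gamma/\lambda^2$. Thus $f\ge0$ and $\E_Qf^2=O(1)$ as before.

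Let $T$ act only on the pairs outside $F$, resampling from their conditional law. Then $Tf=Y$. Applying Lemma~\ref{lmm:rh} given $F$, and then Jensen's inequality, we get
\[
\E_Q\log Y\ge(1+2\kappa)\,\E_Q\log\E_Q[f\mid F]-\kappa\log\E_Qf^2 .
\]
It remains to bound the first term. Let $\E_F$ denote the average over vectors $s$ that are constant on each component of the graph $([n],F)$. These form a fraction at least $2^{-|F|}$ of $\{\pm1\}^n$. Moreover, $\E_F[s_us_w]$ is $1$ if $F$ connects $u$ to $w$, and $0$ otherwise. Writing $N$ for the number of connected pairs, we have
\[
\E_Q[f\mid F]=2^{-n}\sum_s\prod_{e\in F}(1+s_e)\prod_{e\notin F}(1-\eta s_e)
\ge\E_F\prod_{e\notin F}(1-\eta s_e)\ge e^{-\eta N-n^2\eta^2}.
\]
The last step uses Jensen's inequality and $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. Counting paths gives
\[
\E_QN\le n^2\sum_{j\ge1}n^{j-1}h^j=O(n),
\]
since $nh\le n\gamma\to\tau<1$. Hence $\E_Q\log\E_Q[f\mid F]$ is bounded below, as required. \qed

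\end{document}
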